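# The Price of Rules: How Many Inverted Neurons Does It Take to Replace a Classical One?

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we determine how large a two-layer network of Heaviside Inverted Artificial Neurons must be to reproduce one classical neuron. Such a network is a weighted sum of M-of-N rules. For $n$ uniform features and mean squared error $\epsilon$, the worst-case number of rules is $\big(n(1+\frac{1}{n\epsilon^2})^n\big)^{\Theta(1)}$, with no restriction on the output weights. In high dimension this is $(n2^{1/\epsilon^2})^{\Theta(1)}$. Ensembles of decision trees need $n^{\Omega(1/\epsilon^2)}$ leaves for the same task, while a third inverted layer makes the cost polynomial.

## 1 Introduction

A common way to make a neural network understandable is to replace its weighted sums by logical rules. The Inverted Artificial Neuron (IAN) of Siciliano et al. (2021) builds this replacement into the architecture. Its Heaviside version compares each input with a threshold and counts the comparisons that succeed. A two-layer network of these neurons is therefore a weighted list of statements of the form "at least $M$ of these conditions hold".

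These networks are universal approximators. However, a list of rules can only be read if it is short, and a density theorem gives no information on its length. This leads to our question: how many rules are needed to recover the single weighted sum that the inversion gave up?

We answer it up to a polynomial, simultaneously for every dimension and every sufficiently small error.

### 1.1 Motivating Example

Take $x$ uniform in $[0,1]^n$, and label it $1$ when $x_1+\dots+x_n\ge n/2$. We call this function the *bisector*. For $n=2$ it is a reflection of the synthetic dataset of that name in Siciliano et al. (2021). One classical neuron computes it exactly.

There is an obvious rule: "at least half of the features exceed $1/2$". The count in this rule has correlation $\sqrt3/2$ with $\sum_i x_i$. By the central limit theorem, its error tends to $\arccos(\sqrt3/2)/\pi=1/6$ as $n$ grows.

One might expect further rules to reduce the error at a polynomial rate. We shall see that $N$ rules leave an error of order at least $1/\sqrt{\log N}$, however they are chosen and weighted, until $N$ is exponential in $n$.

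### 1.2 Contributions

- We characterize the number of rules needed to replace a classical neuron. For a neuron with unit weight vector $w$, the governing quantity is $\prod_i(1+w_i^2/\epsilon^2)$.
- We extend the exponential lower bound to arbitrary yes/no tests. On binary inputs, it separates one neuron with weights in $\{1,2\}$ from a whole hidden layer with weights in $\{-1,0,1\}$.
- We separate two-layer IAN networks both from tree ensembles and from three-layer IAN networks.

## 2 Related Work

Towell and Shavlik (1993) extract M-of-N rules from a trained neuron by clustering its weights. Siciliano et al. (2021) train such rules directly and prove their universality, without studying how many are necessary. For classical networks, Barron (1993) obtains squared error $O(1/N)$ on convex combinations of neurons, in any dimension. Our results show that this rate is lost under inversion.

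The best general upper bound we know for our problem comes from noise sensitivity (Peres 2004; Klivans, O'Donnell, and Servedio 2004; Blais, O'Donnell, and Wimmer 2010). Under a product measure, a halfspace is close to a sum of functions of $O(1/\epsilon^2)$ variables. After discretization this gives $(n/\epsilon)^{O(1/\epsilon^2)}$ rules. We remove the accuracy from the exponent of $n$.

Yehudai and Shamir (2019) prove that random features cannot efficiently approximate one ReLU neuron. Their features are drawn without seeing the target, whereas our rules may depend on it. Eldan and Shamir (2016) use Fourier analysis to separate two from three classical layers with unrestricted weights, and Kong et al. (2025) study the limits of deep classical Heaviside networks. In both models a threshold neuron is an easy target. Goldmann, Håstad, and Razborov (1992) simulate large weights with two layers of majority gates, but each gate may read an input many times, which an IAN cannot do.

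Our proofs borrow several ideas. Handling arbitrary coefficients by exact orthogonality is the principle behind the method of Roth (1954). Novak and Woźniakowski (2001) obtain exponential lower bounds for $L^2$ discrepancy with arbitrary weights, which concern sums of boxes rather than general rules. Random restrictions to Boolean cubes are standard in circuit complexity (Linial, Mansour, and Nisan 1993; Krause and Pudlák 1997). Our upper bound combines color-coding (Alon, Yuster, and Zwick 1995) with polarization, a connection developed by Pratt (2019), and with Maurey's sampling argument as used by Barron (1993).

## 3 The Rule Network Structure

Let $H(s)=1$ for $s\ge0$ and $H(s)=0$ otherwise. We work on $I_n=[0,1]^n$ with Lebesgue measure and identify functions that agree almost everywhere. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$. The *error* of $\psi$ on a target $f$ is $\|f-\psi\|^2$.

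### 3.1 Classical Neuron

A classical neuron is a function $H(w\cdot x-b)$, where $w$ has Euclidean norm $|w|=1$. The *central* neuron with weights $w$ is

$$f_w=H(Z_w),\qquad Z_w=\sum_{i=1}^n w_i\left(x_i-\tfrac12\right).$$

The bisector is the central neuron with all weights equal to $n^{-1/2}$.

### 3.2 Heaviside IAN

A two-layer Heaviside IAN network with $N$ hidden neurons computes

$$\psi(x)=\sum_{j=1}^N\alpha_j\,H\Big(w_j\Big(\sum_{i=1}^nH\big(w_{ij}(x_i-b_{ij})\big)-b_j\Big)\Big).\tag{1}$$

We call the inner Heaviside functions *tests* and the outer ones *rules*. A rule can ignore a feature by taking $w_{ij}=0$. We denote the set of functions (1) by $\mathcal I_N$.

Let $N(f,\epsilon)$ be the least $N\ge1$ for which some $\psi\in\mathcal I_N$ has error at most $\epsilon$ on $f$. Let $N^*(n,\epsilon)$ be the supremum of $N(f,\epsilon)$ over all classical neurons on $I_n$.

### 3.3 Note(s)

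The letters $c,C$ denote positive absolute constants that may change from line to line, and $\epsilon_0$ is a sufficiently small absolute constant. For $\xi\in\mathbb R^n$ we set

$$e_\xi(x)=e^{\mathrm i\xi\cdot x},\qquad\Lambda(\xi)=\prod_{i=1}^n(1+\xi_i^2).$$

Bernoulli's inequality and the AM–GM inequality give

$$\Lambda(a\xi)\le\Lambda(\xi)^{a^2}\ \ (a\ge1),\qquad 1+|\xi|^2\le\Lambda(\xi)\le\big(1+|\xi|^2/n\big)^n.\tag{2}$$

The last inequality is an equality when all the $|\xi_i|$ coincide.

## 4 Interpretability

We take the number of rules as the measure of how hard a network is to read. This section describes informally what determines that number.

### 4.1 Heaviside

Choose two nearby values for each feature. The resulting $2^n$ points form a Boolean cube. On this cube, a rule depends only on the features whose two values fall on opposite sides of its thresholds. It therefore contributes nothing to any interaction involving another feature, whatever its output weight. The sharp boundary of a classical neuron produces interactions among many features at once, and covering them takes many rules.

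Counting is nevertheless useful. A power of one count contains many products of tests, so a few counts can do the work of many conjunctions.

### 4.2 Sigmoid

The sigmoid IAN replaces $H$ in (1) by $\sigma(s)=1/(1+e^{-s})$, giving fuzzy rules. Since $\sigma(s)=\frac12+\frac s4+O(s^3)$, we have

$$\sigma\Big(\delta^{-2}\Big(\sum_i\sigma(\delta w_ix_i)-\frac n2-\frac{\delta b}4\Big)\Big)\longrightarrow H(w\cdot x-b)\quad\text{in }L^2\text{ as }\delta\downarrow0.$$

Our lower bounds thus also apply to the task of converting one fuzzy rule into crisp ones.

### 4.3 Product of tanh

A rescaled product of steep hyperbolic tangents tests whether a feature lies in a union of intervals. Theorem 5.3 shows that crisp tests of this kind still incur the exponential cost, however many intervals they use.

## 5 Quantitative Universality

We now state the results. All proofs are in the Supplementary Materials.

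**Theorem 5.1.** *For all $n\ge2$ and $0<\epsilon\le\epsilon_0$,*

$$K^{c}\le N^*(n,\epsilon)\le K^{C},\qquad\text{where}\quad K=n\Big(1+\frac1{n\epsilon^2}\Big)^{n}.$$

When $n\ge\epsilon^{-2}$, the quantity $K$ lies between $n2^{1/\epsilon^2}$ and $ne^{1/\epsilon^2}$. The theorem rests on a bound for each individual weight vector.

**Theorem 5.2.** *For every unit vector $w\in\mathbb R^n$ and $0<\epsilon\le\epsilon_0$,*

$$c\,\epsilon^2\,\Lambda(w/\epsilon)^{c}\le N(f_w,\epsilon)\le n^2\,\Lambda(w/\epsilon)^{C}.$$

*The upper bound holds for $H(w\cdot x-b)$ with any bias $b$.*

The exponential lower bound extends to much richer rules.

**Theorem 5.3.** *Let $0<\epsilon\le\epsilon_0$ and $n\ge\epsilon^{-2}$. In each of the following settings, error at most $\epsilon$ requires $N\ge2^{c/\epsilon^2}$. The real functions $G_j$ are arbitrary.*

*(a) The target is the bisector, and $\psi=\sum_{j=1}^NG_j\big(T_{1j}(x_1),\dots,T_{nj}(x_n)\big)$ with measurable $T_{ij}:[0,1]\to\{0,1\}$.*

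*(b) The input $(y,z)$ is uniform on $\{0,1\}^{2n}$ with $n$ odd, the target is $H\big(\sum_i(y_i+2z_i)-3n/2\big)$, and $\psi=\sum_{j=1}^NG_j\big(a_j\cdot(y,z)\big)$ with $a_j\in\{-1,0,1\}^{2n}$.*

A weighted sum of axis-parallel decision trees with $N$ leaves in total is a linear combination of $N$ indicators of boxes. Such models cannot match the upper bound of Theorem 5.1.

**Theorem 5.4.** *Fix $0<\epsilon\le\epsilon_0$. For all sufficiently large $n$, a linear combination of indicators of axis-parallel boxes with error at most $\epsilon$ on the bisector has at least $n^{c/\epsilon^2}$ terms.*

Finally, we consider one more nonlinearity. It makes a single neuron cheap, but a threshold at the output is not enough to reproduce whole classical networks.

**Theorem 5.5.** *(a) For $0<\epsilon\le1$, every classical neuron is approximated with error at most $\epsilon$ by a three-layer Heaviside IAN network with $O(n\epsilon^{-3/2})$ neurons. The same holds for a classifier $H(\psi)$ with that many rules.*

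*(b) There is a $\{0,1\}$-valued linear combination of $2n^2$ classical neurons on which every classifier $H(\psi)$ with at most $2^{\sqrt n}$ rules has error at least $\frac12-o(1)$.*

## 6 Comparison of Models

### 6.1 Results

Table 1 collects the bounds.

| Model | Size needed |
|---|---|
| Sum of decision trees | at least $n^{c/\epsilon^2}$ leaves |
| Two-layer Heaviside IAN | $(n2^{1/\epsilon^2})^{\Theta(1)}$ rules |
| Three-layer Heaviside IAN | $O(n\epsilon^{-3/2})$ neurons |
| Two-layer sigmoid IAN | one hidden neuron |

*Table 1: Worst-case cost of one classical neuron, for small error $\epsilon$ and large $n$.*

### 6.2 Current limitations

The exponents $c$ and $C$ in Theorem 5.1 do not match. For fixed small $\epsilon$, our proofs place the power of $n$ between $1/3$ and $2$. The upper bound is proved for uniform features only. It does not control the output weights, and it does not show that training finds the network.

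## 7 Conclusions and Future Work

We have determined, up to a polynomial, how many M-of-N rules replace one classical neuron. Counting removes the accuracy from the exponent of the dimension, which decision trees cannot do. A cost exponential in $1/\epsilon^2$ remains until a third layer is added. Natural next steps are to find the exact power of $n$ and to treat arbitrary product distributions.

---

# Supplementary Materials

## A Quantitative Universality Theorems

### A.1 Heaviside IAN: Lower Bound

We first prove that $N(f_w,\epsilon)\ge c\epsilon^2\Lambda(w/\epsilon)^c$. We show that a network with few rules has little correlation with high frequencies, and that every good approximation of $f_w$ must correlate with one of them.

A *pairing* for a distribution on $\mathbb R$ is a random pair $(X^0,X^1)$ such that choosing one member by a fair coin yields that distribution. A function $T$ *separates* the pair if $T(X^0)\ne T(X^1)$.

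**Lemma 1.** *Let the features be independent, and choose independent pairings $(X_i^0,X_i^1)$ for them. Let $\psi=\sum_{j=1}^NG_j(T_{1j}(x_1),\dots,T_{nj}(x_n))$, where each $T_{ij}$ is measurable and takes finitely many values. Then*

$$|\langle\psi,e_\xi\rangle|^2\le\|\psi\|^2\sum_{j=1}^N\prod_{i=1}^n\rho_{ij},$$

*where*

$$\rho_{ij}=1-\mathbb E\Big[\sin^2\Big(\frac{\xi_i(X_i^1-X_i^0)}2\Big)\,\mathbf 1\{T_{ij}(X_i^0)=T_{ij}(X_i^1)\}\Big].$$

*Proof.* Condition on the pairs. Regard $\psi$ and $e_\xi$ as functions of $z\in\{0,1\}^n$ through $x_i=X_i^{z_i}$, and expand them in the Walsh basis. Put $s_i=\sin^2(\xi_i(X_i^1-X_i^0)/2)$. Since $e_\xi$ is a product over the features,

$$|\widehat{e_\xi}(S)|^2=\prod_{i\in S}s_i\prod_{i\notin S}(1-s_i).$$

Let $J_j$ be the set of $i$ for which $T_{ij}$ separates the $i$-th pair. The $j$-th summand of $\psi$ depends only on the bits in $J_j$. Hence $\widehat\psi(S)=0$ unless $S\subseteq J_j$ for some $j$. By Parseval and Cauchy–Schwarz,

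$$\big|\mathbb E_z\,\psi\overline{e_\xi}\big|^2\le\mathbb E_z|\psi|^2\cdot\sum_j\sum_{S\subseteq J_j}|\widehat{e_\xi}(S)|^2=\mathbb E_z|\psi|^2\cdot\sum_j\prod_{i\notin J_j}(1-s_i).$$

Take square roots, average over the pairs, and apply Cauchy–Schwarz again. By independence, $\mathbb E\prod_{i\notin J_j}(1-s_i)=\prod_i\rho_{ij}$. ∎

For an integer $q\ge1$, let $\mathcal P_q$ be the following pairing for the uniform distribution. Cut $[0,1)$ into $q$ equal half-open cells, choose $X^0$ uniformly from the union of their left halves, and set $X^1=X^0+\frac1{2q}$. A test can separate this pair only if its threshold lies in the chosen cell. This has probability at most $1/q$.

**Proposition 2.** *For $\psi\in\mathcal I_N$ and $\xi\in\mathbb R^n$,*

$$|\langle\psi,e_\xi\rangle|^2\le N\,\Lambda(\xi)^{-1/316}\,\|\psi\|^2.$$

*Proof.* By Lemma 1, it suffices to choose the pairings so that $\rho_{ij}\le(1+\xi_i^2)^{-1/316}$. The pairing $\mathcal P_q$ gives

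$$\rho_{ij}\le1-\Big(1-\frac1q\Big)\sin^2\frac{\xi_i}{4q}.$$

We use $\sin t\ge2t/\pi$ on $[0,\pi/2]$. If $|\xi_i|\le4\pi$, take $q=2$. Then

$$\rho_{ij}\le1-\frac{\xi_i^2}{32\pi^2}\le e^{-\xi_i^2/316}\le(1+\xi_i^2)^{-1/316}.$$

Otherwise take $q=\lceil|\xi_i|/(2\pi)\rceil\ge3$. The angle $|\xi_i|/(4q)$ lies between $\frac\pi2(1-\frac1q)$ and $\frac\pi2$, so

$$\rho_{ij}\le1-(1-1/q)^3\le q^{-1/4}.$$

The last inequality is checked directly for $q=3,4$, and follows from $3/q\le q^{-1/4}$ for $q\ge5$. Since $1+\xi_i^2\le1+4\pi^2q^2\le q^6$, we get $\rho_{ij}\le(1+\xi_i^2)^{-1/24}$. ∎

The density $p$ of $Z_w$ is even and log-concave, being a convolution of such densities. We use the cube slicing theorems (Hensley 1979; Ball 1986), which state that for every unit vector $w$,

$$1\le p(0)=\max p\le\sqrt2.\tag{3}$$

**Lemma 3.** *There is an absolute constant $c_1\in(0,\frac12]$ with the following property. Let $0<\epsilon\le\epsilon_0$ and $\Theta=c_1/\epsilon$. Let $Z$ be either $Z_w$ or, in the setting of Theorem 5.3(b), $n^{-1/2}\sum_i(y_i+2z_i-\frac32)$. If $g$ is real and $\|H(Z)-g\|^2\le\epsilon$, then $\|g\|\le2$ and*

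$$|\langle g,e^{\mathrm i\theta Z}\rangle|\ge\frac1{16\Theta}\quad\text{for some }\theta\in[\Theta,2\Theta].$$

*Proof.* The bound on $\|g\|$ is the triangle inequality. Fix a smooth $\beta\ge0$ with compact support in $(1,2)$ and $\int\beta(u)u^{-1}du=1$. Then $\int\beta\le2$. The function $\kappa(s)=\int\beta(u)\sin(us)\,du$ is a Schwartz function, and

$$\int_0^\infty\kappa=\lim_{R\to\infty}\int\beta(u)\frac{1-\cos uR}{u}\,du=1.$$

Put $\Phi=\kappa(\Theta Z)$. We claim that

$$\Theta\langle H(Z),\Phi\rangle\ge\tfrac14,\qquad\Theta\|\Phi\|^2\le C_1,\tag{4}$$

where the absolute constant $C_1$ does not depend on $c_1$.

Suppose first that $Z=Z_w$. Chebyshev's inequality gives $\Pr(|Z|\le1)\ge\frac{11}{12}$, and (3) gives $\Pr(|Z|\le\frac18)\le\frac{\sqrt2}4$. Thus $\frac74p(\frac18)\ge0.56$, so $p(\frac18)\ge e^{-2}p(0)$. By log-concavity, $p(s)\ge p(0)(1-16|s|)$ for $|s|\le\frac18$, and this is trivially true for larger $|s|$. Therefore

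$$\Theta\langle H(Z),\Phi\rangle=\int_0^\infty\kappa(s)\,p(s/\Theta)\,ds\ge p(0)\Big(1-\frac{16}\Theta\int_0^\infty s|\kappa(s)|\,ds\Big).$$

This is at least $\frac14$ for large $\Theta$. Also $\Theta\|\Phi\|^2\le\sqrt2\int\kappa^2$.

In the discrete case, $\sqrt nZ$ takes values $s\in\mathbb Z+\frac12$. The local central limit theorem gives $\sqrt n\Pr(\sqrt nZ=s)=\varphi(s/\sqrt n)+o(1)$ uniformly in $s$, where $\varphi$ is the centered normal density of variance $5/4$. With $h=\Theta/\sqrt n\le c_1$,

$$\Theta\langle H(Z),\Phi\rangle=h\sum_{s>0}\kappa(hs)\big(\varphi(hs/\Theta)+o(1)\big).$$

This Riemann sum tends to $\varphi(0)>\frac14$ as $h\to0$ and $\Theta\to\infty$. Moreover, $\Theta\|\Phi\|^2\le Ch\sum_s\kappa(hs)^2\le C_1$ for $h\le1$. So (4) holds in both cases if we choose first $c_1$ and then $\epsilon_0$ small enough.

We also require $C_1c_1\le\frac1{64}$. Then $\Theta|\langle H(Z)-g,\Phi\rangle|\le\sqrt{C_1\Theta\epsilon}\le\frac18$, and hence

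$$\int\beta(u)\,\langle g,\sin(u\Theta Z)\rangle\,du=\langle g,\Phi\rangle\ge\frac1{8\Theta}.$$

Since $\int\beta\le2$, some $\theta=u\Theta$ has the required property. ∎

*Proof of the lower bound in Theorem 5.2.* Let $\psi\in\mathcal I_N$ have error at most $\epsilon$. The functions $e^{\mathrm i\theta Z_w}$ and $e_{\theta w}$ differ by a constant of modulus one. Lemma 3, Proposition 2 and (2) therefore give

$$(16\Theta)^{-2}\le4N\Lambda(\Theta w)^{-1/316}\le4N\Lambda(w/\epsilon)^{-c_1^2/316}.\qquad∎$$

### A.2 Heaviside IAN: Upper Bound

We now prove that $n^2\Lambda(w/\epsilon)^C$ rules suffice. We write each $e_\xi$ as an average of small networks and then sample from that average. In this subsection the weights $\alpha_j$ may be complex. Taking real parts at the end increases neither the size nor the error.

Let $\mathcal K$ be the closed convex hull in $L^2$ of

$$\bigcup_{N\ge1}\{\psi\in\mathcal I_N:\sqrt N\|\psi\|\le1\},$$

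and put $\|g\|_*=\inf\{V>0:g\in V\mathcal K\}$. The set $\mathcal K$ is closed, convex, and invariant under scalars of modulus one. Hence $\|\cdot\|_*$ satisfies the triangle inequality for sums and integrals. In particular, a bounded random element $P$ of $\mathcal I_N$ satisfies $\|\mathbb EP\|_*\le\sqrt N\,\mathbb E\|P\|$.

**Lemma 4.** *If $\|g\|_*<V$ and $\eta>0$, then some network with at most $36V^2/\eta$ rules has error at most $\eta$ on $g$.*

*Proof.* Choose a finite sum $g'=\sum_k\psi_k$ of nonzero $\psi_k\in\mathcal I_{N_k}$ such that $\sum_k\sqrt{N_k}\|\psi_k\|\le V$ and $\|g-g'\|\le\sqrt\eta/2$. Set

$$\tau=12V/\eta,\qquad p_k=\min\big(1,\tau\|\psi_k\|/\sqrt{N_k}\big).$$

Form $\psi$ by including each term $\psi_k/p_k$ independently with probability $p_k$. The expected number of rules is at most $\tau V$, and

$$\mathbb E\|\psi-g'\|^2=\sum_k(p_k^{-1}-1)\|\psi_k\|^2\le V/\tau.$$

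By Markov's inequality, some outcome has at most $3\tau V$ rules and satisfies $\|\psi-g'\|^2\le3V/\tau=\eta/4$. ∎

For $b\in[0,1]$, let $\phi_b(t)=H(t-b)-(1-b)$. This function has mean zero and norm at most $\frac12$. A *signed count* on a set $A$ of features is a function $\sum_{i\in A}\pm\phi_{b_i}(x_i)$. A *$d$-product on $B$* is a complex multiple of $L_1\cdots L_d$, where the $L_k$ are signed counts on disjoint subsets of $B$. A $0$-product is a constant.

**Lemma 5.** *Every $d$-product belongs to $\mathcal I_{2^d(n+1)}$.*

*Proof.* A constant needs one rule. For $d\ge1$, use the polarization identity

$$L_1\cdots L_d=\frac1{2^dd!}\sum_{s\in\{\pm1\}^d}s_1\cdots s_d\,(s_1L_1+\dots+s_dL_d)^d.$$

Since the sets of features are disjoint, each $\sum_ks_kL_k$ is a signed count. Almost everywhere, $-H(t-b)=H(b-t)-1$. A signed count is therefore a constant plus a sum $S$ of tests, at most one per feature. Every function of $S\in\{0,\dots,n\}$ is a linear combination of the $n+1$ rules $H(S-t)$, $t=0,\dots,n$. ∎

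A *representation of $g$ on $B$* is a finite sum $g=\sum_k\mathbb EP_k$, where $P_k$ is a bounded random $d_k$-product on $B$. Its *cost* is $\sum_k2^{d_k/2}\,\mathbb E\|P_k\|$. By Lemma 5,

$$\|g\|_*\le\sqrt{n+1}\cdot\text{cost}.\tag{5}$$

Representations on disjoint sets of features can be multiplied, using independent randomness. Degrees add and norms multiply, so the costs multiply.

**Lemma 6.** *If $0<\lambda\le1$ and $|\xi_i|\le\lambda$ for all $i\in B$, then $\prod_{i\in B}e^{\mathrm i\xi_ix_i}$ has a representation on $B$ of cost at most $\sqrt2\exp(8e\lambda^2|B|)$.*

*Proof.* Let $\mu_i=\int_0^1e^{\mathrm i\xi_it}dt$. For any real $\xi_i$, the fundamental theorem of calculus gives

$$e^{\mathrm i\xi_ix_i}=\mu_i+\int_0^1\mathrm i\xi_ie^{\mathrm i\xi_ib}\,\phi_b(x_i)\,db.\tag{6}$$

For $i\in B$ we have $\frac12\le|\mu_i|\le1$. We can thus write $e^{\mathrm i\xi_ix_i}=\mu_i(1+Y_i)$, where $Y_i=\int_0^1a_i(b)\phi_b(x_i)\,db$ and $|a_i|\le2\lambda$. It suffices to represent

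$$\prod_{i\in B}(1+Y_i)=1+\sum_{d=1}^{|B|}E_d,\qquad E_d=\sum_{S\subseteq B,\ |S|=d}\ \prod_{i\in S}Y_i.$$

Fix $d\ge1$. Choose uniformly and independently a color $\chi(i)\in\{1,\dots,d\}$ and a threshold $b_i\in[0,1]$ for each $i\in B$, and a phase $\omega_k\in\{1,\mathrm i\}$ for each color $k$. Given these choices, draw independent signs $s_i\in\{\pm1\}$ with means $\operatorname{Re}\big(\overline{\omega_{\chi(i)}}\,a_i(b_i)\big)/(2\lambda)$. Define

$$L_k=\sum_{\chi(i)=k}s_i\phi_{b_i}(x_i),\qquad P_d=\frac{d^d}{d!}\prod_{k=1}^d4\lambda\omega_kL_k.$$

Every complex number $a$ equals $\sum_{\omega\in\{1,\mathrm i\}}\omega\operatorname{Re}(\overline\omega a)$. Given $\chi$, the factors $4\lambda\omega_kL_k$ are therefore independent with means $\sum_{\chi(i)=k}Y_i$. A fixed $d$-element set receives all $d$ colors with probability $d!/d^d$. Hence $\mathbb EP_d=E_d$.

If color $k$ is used $n_k$ times, then $\|L_k\|^2\le n_k/4$. Using $\prod_kn_k\le(|B|/d)^d$ and $d^d\le e^dd!$, we obtain

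$$\|P_d\|^2\le\frac{d^{d}}{(d!)^2}\big(4\lambda^2|B|\big)^d\le\frac{(4e\lambda^2|B|)^d}{d!}.$$

By Cauchy–Schwarz, the total cost is at most

$$\sum_{d\ge0}2^{-d/2}\Big(\frac{(16e\lambda^2|B|)^d}{d!}\Big)^{1/2}\le\sqrt2\exp(8e\lambda^2|B|).\qquad∎$$

**Proposition 7.** *For every $\xi\in\mathbb R^n$, we have $\|e_\xi\|_*\le Cn^{3/4}\Lambda(\xi)^C$.*

*Proof.* For each feature with $|\xi_i|>1$, formula (6) is a representation of cost at most $1+|\xi_i|/\sqrt2\le1+\xi_i^2$.

Let $r=\lceil\log_4n\rceil$. Divide the other features into the classes

$$B_l=\{i:2^{-l-1}<|\xi_i|\le2^{-l}\}\ \ (0\le l<r),\qquad B_r=\{i:|\xi_i|\le2^{-r}\}.$$

Apply Lemma 6 to $B_l$ with $\lambda=2^{-l}$. The factors $\sqrt2$ multiply to at most $2n^{1/4}$. For the exponents,

$$\sum_{l=0}^r4^{-l}|B_l|\le1+4\sum_{|\xi_i|\le1}\xi_i^2\le1+8\sum_{|\xi_i|\le1}\ln(1+\xi_i^2).$$

Multiply all these representations and apply (5). ∎

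*Proof of the upper bound in Theorem 5.2.* Put $U=w\cdot x-b$. Its range has length at most $\sqrt n$. So either $H(U)$ is constant, and one rule suffices, or $|U|\le\sqrt n$ on $I_n$. In the second case define

$$g_a=\frac12+\frac1\pi\int_a^{T}\frac{\sin\theta U}{\theta}\,d\theta.$$

The standard estimate for the sine integral gives $|H(U)-g_0|\le C\min\big(1,1/(T|U|)\big)$. By (3), $\|H(U)-g_0\|^2\le C/T$. Choose $T=C_2/\epsilon$ with $C_2\ge1$ large enough that $\|H(U)-g_0\|\le\sqrt\epsilon/3$. For $a=\sqrt{\epsilon/n}$ we also have $|g_0-g_a|\le a\sqrt n/\pi\le\sqrt\epsilon/3$.

The function $\sin\theta U$ is a combination of $e_{\theta w}$ and $e_{-\theta w}$ with coefficients of modulus $\frac12$. Proposition 7 thus gives

$$\|g_a\|_*\le\tfrac12+Cn^{3/4}\ln(T/a)\,\Lambda(Tw)^C.$$

Apply Lemma 4 with $\eta=\epsilon/9$. We obtain a network with error at most $\epsilon$ on $H(U)$ and at most

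$$C\epsilon^{-1}n^{3/2}\ln^2(n/\epsilon)\,\Lambda(Tw)^C$$

rules. By (2), $\Lambda(Tw)\le\Lambda(w/\epsilon)^{C}$ and $\Lambda(w/\epsilon)\ge1+\epsilon^{-2}$. The number of rules is therefore at most $n^2\Lambda(w/\epsilon)^C$. ∎

### A.3 Heaviside IAN: The Worst Neuron

To prove Theorem 5.1, we must remove the factor $\epsilon^2$ from the lower bound and show that a power of $n$ is necessary.

**Lemma 8.** *For $n\ge2$, we have $N^*(n,\epsilon)\ge1/(12\epsilon)$.*

*Proof.* Take $f=H(x_1-x_2)$ and $\psi\in\mathcal I_N$, and fix $x_3,\dots,x_n$. The thresholds on the first two features cut $[0,1]$ into at most $2N+1$ intervals $A$. On each square $A\times A$, the function $\psi$ is constant, while $f$ equals $1$ on half of the square. The error is thus at least $\frac14\sum_A|A|^2\ge\frac1{4(2N+1)}\ge\frac1{12N}$. ∎

**Lemma 9.** *For $\epsilon<2^{-10}$, we have $N^*(n,\epsilon)\ge cn^{1/3}$.*

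*Proof.* We may assume that $n$ is large. Put $m=n-1$ and

$$f=H\big(x_1-\tfrac12+Z\big),\qquad Z=m^{-1/2}\sum_{i\ge2}\big(x_i-\tfrac12\big).$$

Let $\psi\in\mathcal I_N$. Write $x_i=u_i+z_i/2$, with $u$ uniform on $[0,\frac12)^n$ and $z$ uniform on $\{0,1\}^n$. Given $u$, rule $j$ is a threshold of $\sum_{i\in J_j}\pm z_i$ for some set $J_j$. Call the rule *short* if $|J_j\setminus\{1\}|\le m/(2N)$.

Let $B$ be the set of $i\ge2$ that belong to the set $J_j$ of no short rule. Then $|B|\ge m/2$. Obtain $z'$ from $z$ by resampling the bits in $B$. For a function $g$, let $\partial g(z)$ be its value at $z_1=1$ minus its value at $z_1=0$, and put $\Delta g=\partial g(z)-\partial g(z')$. The four points involved are each uniform on $I_n$, so

$$\mathbb E(\Delta g)^2\le16\|g\|^2.$$

Short rules contribute nothing to $\Delta\psi$. For any other rule, $\partial$ is nonzero only when a signed sum of more than $m/(2N)$ fair bits takes one prescribed value. This has probability at most $\sqrt{2N/m}$. Hence

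$$\Pr(\Delta\psi\ne0)\le2N\sqrt{2N/m}.$$

On the other hand, $\partial f$ is the indicator of the event $Z\in A$, where $A=[-u_1,\frac12-u_1)$. This interval contains $[0,\frac14)$ or $[-\frac14,0]$. The variable $Z$ is independent of $u_1$ and asymptotically normal with variance $\frac1{12}$. So $\Pr(Z\in A)\ge\frac14$ for large $n$.

Given $u$ and $z$, the resampled value $Z'$ is a shifted and scaled binomial variable with $|B|$ trials. Its standard deviation is at least $1/(4\sqrt2)$, so $A$ is at most $2\sqrt2$ standard deviations long. A normal variable misses such an interval with probability greater than $0.15$. Thus $Z'\notin A$ with conditional probability at least $\frac18$ for large $n$, and $\Pr(\Delta f=1)\ge\frac1{32}$.

If $2N\sqrt{2N/m}\le\frac1{64}$, it follows that $16\|f-\psi\|^2\ge\frac1{64}$. An error below $2^{-10}$ therefore forces $N\ge cn^{1/3}$. ∎

*Proof of Theorem 5.1.* The upper bound follows from Theorem 5.2 and (2). For the lower bound, multiply the bound of Theorem 5.2 for the bisector, the square of the bound of Lemma 8, and the bound of Lemma 9. This gives

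$$N^*(n,\epsilon)^4\ge c\,n^{1/3}\Big(1+\frac1{n\epsilon^2}\Big)^{cn}.$$

By Lemma 8, $N^*(n,\epsilon)\ge2$. The leading constant can thus be absorbed by increasing the exponent $4$. ∎

### A.4 General Tests and Ternary Weights

*Proof of Theorem 5.3.* Take $\theta$ from Lemma 3 and set $\xi_i=\theta/\sqrt n$ for all $i$. Since $n\ge\epsilon^{-2}$, we have $\xi_i\le2c_1\le1$.

In case (a), draw $u$ uniformly from $[0,\frac13)$, and let the pairing be a uniformly chosen pair of distinct points among $u,u+\frac13,u+\frac23$. A two-valued function fails to separate at least one of the three pairs. Hence $\rho_{ij}\le1-\frac13\sin^2(\xi_i/6)$.

In case (b), treat $v_i=y_i+2z_i$ as a single feature, uniform on $\{0,1,2,3\}$. Let $T_{ij}(v_i)$ be the contribution of $(y_i,z_i)$ to $a_j\cdot(y,z)$. It takes at most three values, so it fails to separate at least one of the six pairs of distinct values of $v_i$. Choosing one of these pairs uniformly gives $\rho_{ij}\le1-\frac16\sin^2(\xi_i/2)$.

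In both cases $\prod_i\rho_{ij}\le e^{-c\Theta^2}$. Lemmas 1 and 3 yield $(16\Theta)^{-2}\le4Ne^{-c\Theta^2}$. For $\epsilon_0$ small enough, this gives $N\ge2^{c/\epsilon^2}$. ∎

### A.5 Decision Trees

On the cube $\{\pm1\}^n$, write $\zeta_S=\prod_{i\in S}\zeta_i$ and $Q_d=\binom nd^{-1/2}\sum_{|S|=d}\zeta_S$. The functions $Q_d$ are orthonormal.

**Lemma 10.** *Fix $d\ge1$. If $g$ is a real linear combination of $N\le n^{d-1}$ indicators of subcubes, then $|\langle g,Q_d\rangle|\le o(1)\|g\|$ as $n\to\infty$, uniformly in $g$.*

*Proof.* Choose uniformly a set $A$ of $m=\lfloor n/2\rfloor$ coordinates, a $d$-element set $S\subseteq A$, and an independent point $\zeta$. Let $\tilde g$ be the function of the coordinates in $A$ obtained by fixing the others according to $\zeta$. Let $\mathcal F$ denote the information consisting of $A$ and these fixed values. Note that $\mathbb E\|\tilde g\|^2=\|g\|^2$.

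Consider the discrete derivative $D=\sum_{T\supseteq S}\widehat g(T)\zeta_{T\setminus S}$. Its mean is $\binom nd^{-1/2}\langle g,Q_d\rangle$. It is also the derivative of $\tilde g$ in the directions $S$, so Parseval's identity gives

$$\big|\mathbb E[D\mid\mathcal F]\big|\le\binom md^{-1/2}\|\tilde g\|,\qquad\mathbb E[D^2\mid\mathcal F]\le\binom md^{-1}\binom{\deg\tilde g}{d}\|\tilde g\|^2.\tag{7}$$

Consider a subcube that fixes a set $R$ of $r$ coordinates. It contributes to $D$ only if $S\subseteq R$ and $\zeta$ agrees with it on $R\setminus S$. This has probability $\binom rd2^{d-r}/\binom nd\le2^d/\binom nd$. Hence $\Pr(D\ne0)\le N2^d/\binom nd$.

The same subcube survives the restriction with probability $\mathbb E\,2^{-|R\setminus A|}\le(3/4)^r$. Here we use that the mean of a convex function of a hypergeometric variable is at most that for the corresponding binomial variable (Hoeffding 1963, Theorem 4). With $t=\lceil\ln^2n\rceil$, it follows that $\Pr(\deg\tilde g>t)\le N(3/4)^t$.

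Use the first bound in (7) when $\deg\tilde g>t$, and the second otherwise. Cauchy–Schwarz gives

$$|\mathbb ED|\le\binom md^{-1/2}\|g\|\left(\sqrt{N(3/4)^t}+\sqrt{N2^d\tbinom td\big/\tbinom nd}\right).$$

Both square roots tend to zero, and $\binom nd/\binom md$ stays bounded. ∎

*Proof of Theorem 5.4.* Suppose that $\psi$ has $N$ terms and error at most $\epsilon$, and take $\Theta$ and $\theta$ from Lemma 3. Put $k=\lceil\Theta^2/32\rceil$, and assume that $N\le n^{k-1}$.

Write $x_i=u_i+(1+\zeta_i)/4$ with $u_i$ uniform on $[0,\frac12)$. Given $u$, each box becomes a subcube or the empty set. With $\gamma=\theta/(4\sqrt n)$, the function $e^{\mathrm i\theta Z_w}$ becomes a constant of modulus one times

$$\prod_i(\cos\gamma+\mathrm i\zeta_i\sin\gamma)=\sum_d\nu_dQ_d,\qquad|\nu_d|^2=\Pr\big(\mathrm{Bin}(n,\sin^2\gamma)=d\big).$$

This binomial has mean $\theta^2/16+o(1)$. For large $n$, Chernoff's bound shows that its mass outside $[k,\Theta^2]$ is at most $2e^{-c\Theta^2}$. Apply Lemma 10 to the finitely many $d$ in that range and average over $u$. We obtain

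$$\frac1{16\Theta}\le|\langle\psi,e^{\mathrm i\theta Z_w}\rangle|\le2\big(\sqrt2\,e^{-c\Theta^2/2}+o(1)\big).$$

This is false when $\epsilon_0$ is small and $n$ is large. Hence $N>n^{k-1}\ge n^{c/\epsilon^2}$. ∎

### A.6 Third Layer and Output Activation

*Proof of Theorem 5.5(a).* By reflecting features, we may assume that all $w_i\ge0$. Set $\eta=\sqrt{\epsilon^3/(18n)}$ and

$$S=\sum_i\lfloor w_ix_i/\eta\rfloor=\sum_i\ \sum_{1\le l\le w_i/\eta}H(x_i-l\eta/w_i).$$

This sum has at most $\sqrt n/\eta\le5n\epsilon^{-3/2}$ tests. The remainder $R=w\cdot x-\eta S$ is a sum of $n$ independent variables in $[0,\eta)$, so its variance is at most $n\eta^2/4$.

The function $H(\eta S+\mathbb ER-b)$ differs from $H(w\cdot x-b)$ only if $|w\cdot x-b|\le\epsilon/6$ or $|R-\mathbb ER|\ge\epsilon/6$. By (3) and Chebyshev's inequality, this has probability at most $\sqrt2\epsilon/3+9n\eta^2/\epsilon^2<\epsilon$.

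To compute this function, use one first-layer neuron per test, one second-layer neuron for $S$, and one output neuron for the final threshold. Alternatively, observe that each test is itself a rule, so $\eta S+\mathbb ER-b$ has the form (1). ∎

*Proof of Theorem 5.5(b).* Take

$$f(x)=\Big\lfloor2n\sum_ix_i\Big\rfloor\bmod2=\sum_{l=1}^{2n^2}(-1)^{l-1}H\Big(2n\sum_ix_i-l\Big).$$

Use the pairing $\mathcal P_n$ independently on every feature. On the resulting Boolean cube, $f$ is parity or its negation. A given rule has at least $k$ separating tests with probability at most $\binom nkn^{-k}\le1/k!$. So with probability at least $1-N/k!$, the network restricts to a polynomial $P$ of degree less than $k$.

We now use the argument of Aspnes et al. (1994). After adding a small positive constant, we may assume that $P$ has no zeros on the cube. Suppose that $H(P)$ differs from $f$ at fewer than $\sum_{i\le(n-k)/2}\binom ni$ points. Then some nonzero multilinear polynomial $Q$ of degree at most $(n-k)/2$ vanishes at all of them. The polynomial $PQ^2$ has degree less than $n$, so it is orthogonal to $2f-1$. But $(2f-1)PQ^2$ is nonnegative and not identically zero, a contradiction.

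The error is therefore at least

$$\Big(1-\frac N{k!}\Big)\Pr\Big(\mathrm{Bin}\big(n,\tfrac12\big)\le\frac{n-k}2\Big).$$

Take $k=\lceil\sqrt{n/\ln n}\rceil$. Then $2^{\sqrt n}/k!\to0$ and $k=o(\sqrt n)$, so this bound is $\frac12-o(1)$. ∎
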